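# Weakly Dependent Random Fields Are Collectively Stable Functions of Independent Noise

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Guarantees for learning from one large structured example rest on two constants. London, Huang and Getoor [13] measure the predictor by its *uniform collective stability* $\beta$, the largest change in the output that one input can cause. They measure the data by the norm $\|\mathbf\Theta\|_\infty$ of a coupling matrix [6, 12]. The two constants multiply in their bounds, as the stability constants of two composed maps would. This suggests a question: is weak dependence itself a form of collective stability? That is, can a weakly dependent field be generated exactly from independent seeds, one per node, so that altering a seed *never* alters more than $\mathrm O(1)$ labels?

The known constructions do not provide this. Even for the Ising chain, the usual recipe (copy the left neighbor or draw a fresh spin) lets one seed control an arbitrarily long run. Finitary codings [4, 7, 21] and exact local samplers [2, 10, 17] inspect a random region whose size is controlled in distribution. Coupling independence [8] bounds an expected Hamming distance. For predictors, worst-case stability is known for the real-valued output of strongly convex inference [15], and later work relaxed the worst-case requirement [14]. Worst-case Lipschitz transport is known for strongly log-concave measures [5], ultra-log-concave laws on $\mathbb N$ [16], and the Hamming ball [3]. We know of no such theorem for Gibbs fields.

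We show that the answer is yes, for conditional random fields with bounded degree, bounded interactions and summable influences. The sampler is exact, and it is stable in the seeds and the inputs simultaneously. For the ferromagnetic Ising model the result is sharp: on $\mathbb Z^d$, stable samplers exist exactly above the critical temperature. For sufficiently weak pairwise interactions the stability constant is 3. The idea is to produce every long-range correlation by a rare correction that reads a large region but overwrites a single label. Corrections are switched on by local patterns of seeds, in such a way that only boundedly many can overlap.

## 2 Preliminaries

Let $G=(V,E)$ have nodes $V=[n]$, maximum degree at most $\Delta\ge2$, and graph distance $d$. Write $\mathcal N(v)$ for the neighbors of $v$, and $\mathcal N^r(v)$ and $\mathcal S^r(v)$ for the ball and sphere of radius $r$. The input space $\mathcal X$ and label space $\mathcal Y$ are countable.

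**Definition 1.** A *conditional random field* (CRF) is a family of laws $\mathbb P_{\mathbf x}(\mathbf y)\propto\prod_K\psi_K(\mathbf x_K,\mathbf y_K)$ on $\mathcal Y^n$, indexed by $\mathbf x\in\mathcal X^n$. Here $K$ ranges over the cliques of $G$, and $\psi_K>0$. A *Markov random field* is the case $|\mathcal X|=1$.

A *pinning* $\tau$ fixes the labels of some nodes and leaves the others *free*. For free $v$, let $p_v^\tau$ be the law of $Y_v$ given $\tau$, with $\mathbf x$ suppressed. If $\tau$ pins all of $\mathcal S^r(v)$, then $p_v^\tau$ depends only on $\mathbf x$ and $\tau$ in $\mathcal N^r(v)$. Define the *influences* by $\theta_{vv}\triangleq1$ and
$$\theta_{uv}\triangleq\sup_{\mathbf x,\tau,a,a'}\tfrac12\big\|p_v^{\tau,u\to a}-p_v^{\tau,u\to a'}\big\|_1\qquad(u\ne v),$$
where $\tau$ leaves $u,v$ free. Splitting $F\in\ell_1(\mathcal Y)$ into positive and negative parts gives
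$$\Big\|\sum_aF(a)\,p_v^{\tau,u\to a}\Big\|_1\le\theta_{uv}\|F\|_1\quad\text{whenever }\sum_aF(a)=0.\tag{1}$$

**Definition 2.** A CRF is *$(\Delta,b,\Lambda)$-weakly dependent*, where $b>0$, if

1. $p_v^\tau\ge b\,p_v^{\tau'}$ pointwise, for all $\mathbf x$, all $v$, and all $\tau,\tau'$ leaving $v$ free;
2. $\max_u\sum_v\theta_{uv}\le\Lambda$.

For a pairwise model whose edge log-potentials are at most $J$ in absolute value, the first condition holds with $b=e^{-4J\Delta}$, whatever the node potentials. The second is an order-free version of $\|\mathbf\Theta\|_\infty\le\Lambda$: each $\theta_{uv}$ is at most the corresponding entry of the coupling matrix of [13], maximized over inputs and orderings of the nodes. It holds, for example, under Dobrushin's condition on the total influence exerted by a node, by the comparison theorem [11, Chapter 8].

**Definition 3.** A *sampler* is a measurable map $g:(\mathcal X\times[0,1])^n\to\mathcal Y^n$ such that $g(\mathbf x,\mathbf U)\sim\mathbb P_{\mathbf x}$ for every $\mathbf x$, where the *seeds* $U_1,\dots,U_n$ are independent and uniform. It has *uniform collective stability* $\beta$ if any two arguments that differ at one node yield outputs that differ at no more than $\beta$ nodes.

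By splitting binary digits, we may treat each seed as any finite number of independent seeds.

### 2.1 Polymer Tools

We need three elementary facts. The first is a standard count.

**Lemma 1.** *Suppose a rooted tree has nonnegative edge weights, and the weights from each vertex to its children sum to at most $\lambda\le1/4$. Weight each finite subtree containing the root by the product of its edge weights. The total weight is at most $e^{2\lambda}<2$.*

**Proof** Induct on a bound for the height. If the edges at the root have weights $w_i$, the total is at most $\prod_i(1+2w_i)\le e^{2\lambda}$. ■

The second turns a signed expansion into a sampling procedure. Let $\pi=\bigotimes_v\pi_v$ be a product law. Consider a finite set of *polymers* $\Gamma$, each with a nonempty set $C(\Gamma)$ of coordinates and a function $f_\Gamma$ of those coordinates. Some pairs of polymers are declared *compatible*, and compatible polymers have disjoint coordinate sets. An *activation* with rates $p_\Gamma>0$ is a random family of pairwise compatible polymers, called *active*, that contains any given pairwise compatible family with probability $\prod p_\Gamma$.

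**Lemma 2.** *Suppose $\mathbb E_\pi f_\Gamma=0$ and $|f_\Gamma|\le p_\Gamma/(2|C(\Gamma)|)$ for all $\Gamma$. Draw $\mathbf Y^0\sim\pi$ independently of the activation. Each active $\Gamma$ can overwrite one coordinate in $C(\Gamma)$ so that the result has $\pi$-density*
$$\sum_{\text{pairwise compatible families}}\ \prod_\Gamma f_\Gamma.\tag{2}$$
*The overwrite uses only $f_\Gamma/p_\Gamma$, the pairs $(\pi_v,Y^0_v)$ for $v\in C(\Gamma)$, and a fresh seed at the least node of $C(\Gamma)$.*

**Proof** Number $C(\Gamma)$ as $1,\dots,k$. Write $f_\Gamma/p_\Gamma=\sum_ih_i(y_1,\dots,y_i)$ as a sum of martingale differences under $\pi$, so that $|kh_i|\le1$. Choose $i\in[k]$ uniformly, and redraw coordinate $i$ from the probability vector $\pi_i(\cdot)\,(1+kh_i(\mathbf Y^0_{<i},\cdot))$. Given $i$, the block has density $1+kh_i$, so on average it has density $1+f_\Gamma/p_\Gamma$.

The blocks are disjoint. Given the activation, the output therefore has density $\prod_{\Gamma\text{ active}}(1+f_\Gamma/p_\Gamma)$. Expanding and averaging gives (2). ■

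The third is an instance of Shearer's measure [18, 19]. Fix an integer $D$, and for a nonempty set $B$ with $|B|\le D$ put $q(B)\triangleq12^{-|B|}(|B|/D)^{|B|-1}$.

**Lemma 3.** *On a set $I_0$ of size at most $D$, there is a random family of disjoint nonempty subsets that contains any given disjoint $B_1,\dots,B_j$ with probability $\prod_iq(B_i)$.*

**Proof** For $I\subseteq I_0$, let $Z(I)$ be the sum of $\prod_B(-q(B))$ over families of disjoint nonempty subsets of $I$. For $w\in I$,
$$Z(I)=Z(I\setminus w)-\sum_{w\in B\subseteq I}q(B)Z(I\setminus B).$$
We claim $Z(I)\ge Z(I\setminus w)/2>0$. By induction, $0<Z(I\setminus B)\le2^{|B|-1}Z(I\setminus w)$. The claim then follows from
$$\sum_{B\ni w}q(B)2^{|B|-1}\le\frac12\sum_{s\ge1}\frac{s^s}{6^s\,s!}\le\frac12\sum_{s\ge1}(e/6)^s<\frac12.$$
Give a family $\mathcal B$ the mass $Z(I_0\setminus\bigcup\mathcal B)\prod_{B\in\mathcal B}q(B)$. By inclusion–exclusion, the families containing $\mathcal B$ have total mass $\prod_{B\in\mathcal B}q(B)$. For $\mathcal B=\emptyset$ this is 1. ■

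## 3 Stable Sampling

Our main result gives a constant that depends on neither the size of the graph nor the alphabets.

**Theorem 1.** *For all $\Delta,b,\Lambda$ there is a finite $\beta(\Delta,b,\Lambda)$ such that every $(\Delta,b,\Lambda)$-weakly dependent CRF has a sampler with uniform collective stability $\beta(\Delta,b,\Lambda)$.*

For ferromagnets the theorem has a converse. Fix $J>0$ and $\mathcal X=\mathbb Q$, and consider the Ising model
$$\mathbb P_{\mathbf x}(\mathbf y)\propto\exp\Big(J\sum_{uv\in E}y_uy_v+\sum_vx_vy_v\Big),\qquad\mathbf y\in\{\pm1\}^n.$$
Its susceptibility is $\chi\triangleq\max_u\sum_v\mathbb E_{\mathbf 0}[Y_uY_v]$.

**Corollary 1.** *On any family of graphs of bounded degree, the Ising model has samplers of bounded uniform collective stability if and only if $\chi$ is bounded. On boxes in $\mathbb Z^d$, $d\ge2$, this holds if and only if $J<J_c(d)$. For $J\ge J_c(d)$ it fails even for the single law $\mathbb P_{\mathbf 0}$.*

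For weak interactions the constant is small.

**Theorem 2.** *Let $\mathbb P_{\mathbf x}(\mathbf y)\propto\prod_v\pi_v(y_v\mid x_v)\prod_{e\in E}(1+\phi_e(\mathbf x_e,\mathbf y_e))$, where each $\pi_v(\cdot\mid x_v)$ is a probability vector and $|\phi_e|\le10^{-4}\Delta^{-3}$. Then there is a sampler with uniform collective stability 3.*

Three lemmas lead to Theorem 1. They show that influences decay, expand the conditional marginals over trees, and convert that expansion into a stable sampler for a sparse set of nodes. Throughout, the CRF is $(\Delta,b,\Lambda)$-weakly dependent, and "constant" means depending only on these parameters. The first lemma follows Simon's argument [20]; compare [8, Theorem 12].

**Lemma 4.** *There are constants $t(r)\to0$ such that $\sum_{u:\,d(u,v)\ge r}(\theta_{uv}+\theta_{vu})\le t(r)$ for all $v$ and all $r\ge2$.*

**Proof** We first show that, for $d(v,w)>r\ge1$,
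$$\theta_{vw}\le\sum_{u\in\mathcal S^r(v)}\theta_{vu}\theta_{uw}.\tag{3}$$
Fix $\mathbf x,\tau,a,a'$, and list the free nodes of the sphere as $u_1,\dots,u_k$. Let $H_l$ be the average of $p_w^{\tau,v\to a',\xi}$ over labels $\xi$ of $u_1,\dots,u_l$ drawn given $(\tau,v\to a)$. Then $H_0=p_w^{\tau,v\to a'}$, and $H_k=p_w^{\tau,v\to a}$ by the Markov property. By (1), $\|H_l-H_{l-1}\|_1\le2\theta_{vu_l}\theta_{u_lw}$. This proves (3).

Let $m=\lceil2\Lambda\rceil$ and $s(\ell)=\max_v\sum_{w:\,d(v,w)\ge\ell}\theta_{vw}$. For each $v$, some $r\in[m]$ has $\sum_{u\in\mathcal S^r(v)}\theta_{vu}\le1/2$. So (3) gives $s(\ell)\le s(\ell-m)/2$ for $\ell>m$, and hence $s(\ell)\le2\Lambda\,2^{-\ell/m}$.

For the reverse direction, let $d(u,v)\ge2$ and $\sigma=\sum_{w\in\mathcal N(u)}\theta_{vw}$. Coupling one node at a time shows that changing the label pinned at $v$ moves the law of $\mathbf Y_{\mathcal N(u)}$ by at most $\sigma$ in total variation. Now $p_u^{\tau,v\to c}(a)$ is the mean of a function of $\mathbf Y_{\mathcal N(u)}$ with values in $[0,p_u^\tau(a)/b]$. Together with Bayes' rule, this gives
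$$\left|\frac{p_v^{\tau,u\to a}(c)}{p_v^\tau(c)}-1\right|=\left|\frac{p_u^{\tau,v\to c}(a)}{p_u^\tau(a)}-1\right|\le\frac\sigma b.$$
Thus $\theta_{uv}\le\sigma/b$, and $\sum_{u:\,d(u,v)\ge r}\theta_{uv}\le(\Delta/b)\,s(r-1)$. ■

We next use an auxiliary multigraph $W$ on $V$, whose edges we call *wires*. A *tree at $v$* is a finite, nonempty, prefix-closed set $T$ of walks in $W$ starting at $v$. Its *vertices* are these walks, and each vertex *sits* at the node where it ends. Each edge of $T$ corresponds to a wire, and the children of a vertex use distinct wires. Let $|T|$ be the number of edges. Distances always refer to $G$.

The following lemma expands a marginal recursion around a local approximation, a device also used in [17]. We need the bound to be uniform over wires.

**Lemma 5.** *Let $\eta=1/1152$. There are constants $R,\rho,D$ and a multigraph $W$ of maximum degree at most $D$, whose wires join nodes at distance $R\ge2$, such that for all $\mathbf x$, $\tau$ and free $v$,*
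$$p_v^\tau=\tilde p_v^\tau+\sum_{T\text{ at }v,\ |T|\ge1}e_T^\tau.$$
*Here $\tilde p_v^\tau$ is a positive probability vector, the entries of $e_T^\tau$ sum to zero, and $|e_T^\tau|\le\frac12(\eta/D)^{|T|}\tilde p_v^\tau$ pointwise. For a fixed pinned set, $\tilde p_v^\tau$ depends only on $\mathbf x,\tau$ in $\mathcal N^\rho(v)$, and $e_T^\tau$ depends only on $\mathbf x,\tau$ within distance $\rho$ of the nodes that $T$ visits.*

**Proof** *Constants.* Choose $R\ge2$ with $t(R)\le\eta/4$. Put $A=\Delta^R+1$, $D=2A$ and $\alpha=\min\{\eta/(4A),b/2\}$. Choose $r\ge2$ with $\varepsilon\triangleq2t(r)\le\alpha^2/(2A)$, and put $\rho=R+r$.

For $d(u,v)=R$, let $\kappa_{uv}=\theta_{uv}+\theta_{vu}+\alpha$, and join $u,v$ by $\nu_{uv}=\lceil D\kappa_{uv}/\eta\rceil$ wires. Since $\sum_u\kappa_{uv}\le\eta/2$, degrees are at most $D/2+A=D$. Also $\kappa_{uv}/\nu_{uv}\le\eta/D$.

*A recursion.* Let $\hat p_v^\tau$ be the marginal obtained by additionally pinning the free nodes of $\mathcal S^r(v)$ to a fixed label. It depends only on $\mathcal N^r(v)$. Since $p_v^\tau$ is a mixture over labelings of that sphere, $\|\hat p_v^\tau-p_v^\tau\|_1\le\varepsilon$.

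List the free nodes of $\mathcal S^R(v)$ in increasing order as $u_1,\dots,u_k$, so $k<A$. A *kernel* $F_l$ assigns a vector $F_l(\xi;\cdot)\in\ell_1(\mathcal Y)$ to each labeling $\xi$ of $u_1,\dots,u_{l-1}$. Its norm is the supremum of the $\ell_1$ norms of these vectors. Define the multilinear map
$$M(F_1,\dots,F_k)=\sum_{\xi\in\mathcal Y^k}\ \prod_lF_l(\xi_{<l};\xi_l)\ p_v^{\tau,\xi}.$$
Put $K_l(\xi;\cdot)=p_{u_l}^{\tau,\xi}$ and $\hat K_l(\xi;\cdot)=\hat p_{u_l}^{\tau,\xi}$. Then $M(K)=p_v^\tau$, and we define $\tilde p_v^\tau=M(\hat K)$. This is a mixture of the vectors $p_v^{\tau,\xi}$, so it is at least $b$ times each of them. Therefore
$$\|M(F)\|_1\le\prod_l\|F_l\|,\qquad|M(F)|\le b^{-1}\,\tilde p_v^\tau\prod_l\|F_l\|.\tag{4}$$
Suppose the vectors of $F_l$ sum to zero, and $\|F_j-K_j\|\le\delta\le1/A$ for all $j\ne l$. Then
$$\|M(F)\|_1\le(\theta_{u_lv}+2A\delta)\,\|F_l\|.\tag{5}$$
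Indeed, the case $\delta=0$ follows from (1). By (4), the perturbations add at most $((1+\delta)^k-1)\|F_l\|\le2A\delta\|F_l\|$.

*The terms.* For the one-vertex tree, put $e_T^\tau=\tilde p_v^\tau-\hat p_v^\tau$. Its norm is at most $(k+1)\varepsilon\le\alpha^2$. For $|T|\ge1$, put $e_T^\tau=0$ unless the children of the root sit at distinct free nodes $u_l$, $l\in I$. In that case let $T_l$ be their subtrees, and set $e_T^\tau=M(F)$ with
$$F_l(\xi;\cdot)=e_{T_l}^{\tau,\xi}/\nu_{u_lv}\quad(l\in I),\qquad F_l=\hat K_l\quad(l\notin I).$$
The zero sums and the locality follow by induction.

We also claim that $\|e_T^\tau\|_1\le\alpha^2(\eta/D)^{|T|}$. For $|I|=1$, this follows inductively from (5) with $\delta=\varepsilon$, because $\theta_{u_lv}+\alpha^2\le\kappa_{u_lv}$. For any $|I|\ge1$, induction and $\alpha/\nu_{u_lv}\le\eta/D$ give
$$\prod_l\|F_l\|\le\alpha^{|I|}(\eta/D)^{|T|}.$$
By (4), this proves the claim for $|I|\ge2$. Since $\alpha\le b/2$, it also proves the pointwise bound in the lemma.

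*The sum.* Let $\bar p_v^\tau=\hat p_v^\tau+\sum_Te_T^\tau$, including the one-vertex tree. By Lemma 1, the series converges absolutely, $\bar p_v^\tau$ has total mass 1, and
$$\delta\triangleq\sup_{v,\tau}\|\bar p_v^\tau-p_v^\tau\|_1\le\varepsilon+2\alpha^2\le3\alpha^2.$$
Multilinearity gives $\bar p_v^\tau=M(\bar K)$, where $\bar K_l(\xi;\cdot)=\bar p_{u_l}^{\tau,\xi}$. Replace $K$ by $\bar K$ one argument at a time and apply (5). We obtain $\delta\le(t(R)+6A^2\alpha^2)\delta\le\delta/2$. Hence $\delta=0$. ■

The next lemma is the main step.

**Lemma 6.** *There are constants $H,\beta_0$ with the following property. Let $V_0,C\subseteq V$ be disjoint, with the nodes of $C$ at pairwise distance greater than $H$. Then some function of $(\mathbf x,\mathbf y_{V_0},\mathbf U)$ has law $\mathbb P_{\mathbf x}(\mathbf Y_C\in\cdot\mid\mathbf y_{V_0})$ for all $\mathbf x,\mathbf y_{V_0}$, and changing its arguments at one node changes at most $\beta_0$ outputs.*

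**Proof** *Polymers.* An *atom* is a pair $(u,B)$, where $B$ is a nonempty set of wires incident to the node $u$. A *configuration* is a set of atoms in which atoms at the same node have disjoint wire sets. Let the constant $Q$ bound the number of configurations with all atoms in a given ball of radius $\rho$. Choose an integer $L$ with
$$Q(1+2D)\,2^{-L/3}\le1/2,\tag{6}$$
and put $H=LR+2\rho$. The *zone* of $v\in C$ is $\mathcal N^\rho(v)$. A walk in $W$ between distinct zones takes more than $L$ steps.

Two atoms are *linked* if they share a wire or lie in the same zone. A configuration is *closed* if every wire it uses occurs in an atom at both of its ends. A *polymer* is a closed configuration that is connected under links and meets some zone. Let $C(\Gamma)$ be the set of centers of the zones that $\Gamma$ meets. Two polymers are *compatible* if they share no wire and meet no common zone.

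*Activation.* At each node outside the zones, use its seed to draw atoms by Lemma 3. In each zone, use the seed of the center to draw a uniformly random configuration. Call a polymer active if it is a connected component of the resulting configuration. Distinct active polymers are then compatible.

A polymer already occupies both ends of each of its wires. It is therefore active exactly when all its atoms are drawn and the zones it meets contain no other atoms. Lemma 3 and the independence of the seeds now show that this is an activation. Since $q\le1$, its rates satisfy
$$p_\Gamma\ge Q^{-|C(\Gamma)|}\prod_{(u,B)\in\Gamma}q(B).\tag{7}$$

*The density.* For $v\in C$, let $\tau_v$ pin $V_0\cup\{w\in C:w<v\}$ according to $\mathbf y$. Call a tree *long* if $|T|\ge L$, and put
$$\pi_v=\tilde p_v^{\tau_v}+\sum_{T\text{ at }v,\ 1\le|T|<L}e_T^{\tau_v}.$$
By Lemmas 1 and 5, this is a probability vector with $\pi_v\ge\tilde p_v^{\tau_v}/2$. It depends only on data within distance $LR+\rho$ of $v$, and so not on $\mathbf y_C$.

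For a long tree $T$ at $v$, let $f_T=e_T^{\tau_v}(y_v)/\pi_v(y_v)$. Then $|f_T|\le(\eta/D)^{|T|}$, and $f_T$ has mean zero in $y_v\sim\pi_v$. Among the coordinates in $C$, it depends only on $y_v$ and on those $y_w$, $w<v$, whose zones $T$ visits.

A *forest* is a set of long trees with distinct roots in $C$. By the chain rule, the density of the target law with respect to $\pi=\bigotimes_{v\in C}\pi_v$ is the absolutely convergent sum
$$\prod_{v\in C}\Big(1+\sum_{T\text{ long at }v}f_T\Big)=\sum_{\text{forests }F}\ \prod_{T\in F}f_T.\tag{8}$$

Each vertex of a forest gives an atom, consisting of the node where it sits and the wires of its incident edges. At each node, merge overlapping wire sets until they are disjoint. The result is a closed configuration, the *trace* of the forest. Its components are pairwise compatible polymers, and each tree lies in one component. Conversely, forests whose traces are pairwise compatible polymers have distinct roots, and their union is a forest whose trace has exactly those components. Thus (8) equals (2), with
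$$f_\Gamma=\sum_{F\text{ with trace }\Gamma}\ \prod_{T\in F}f_T.$$
This is a function of $\mathbf y_{C(\Gamma)}$. It has mean zero, because in each product the label of the largest root occurs in just one factor and can be integrated first.

*The size of $f_\Gamma$.* Let $k=|C(\Gamma)|$, and let $F$ have trace $\Gamma$ and $m$ edges in total. A depth-first traversal shows that a long tree visits at most $1+2|T|/L\le3|T|/L$ zones. Hence $m\ge kL/3$.

For an atom $(u,B)\in\Gamma$, let $c_{u,B}$ be the total number of children of the vertices merged into it. Then $c_{u,B}\ge|B|-1$: this holds for a single vertex, and is preserved when overlapping sets are merged. Put $P_F=\prod_{(u,B)\in\Gamma}|B|^{-c_{u,B}}$. We have $\sum c_{u,B}=m$, $\sum|B|\le2m$ and $|B|\le D$. With (7), these give
$$D^{-m}=P_F\prod_{(u,B)}\Big(\frac{|B|}D\Big)^{c_{u,B}}\le P_F\prod_{(u,B)}12^{|B|}q(B)\le P_F\,144^m\,Q^k\,p_\Gamma.$$
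Since $144\eta=1/8$,
$$\prod_{T\in F}|f_T|\le(\eta/D)^m\le4^{-m}P_F\cdot2^{-kL/3}Q^k\,p_\Gamma.\tag{9}$$

It remains to sum $4^{-m}P_F$ over $F$. The root of a tree at $v$ lies in one of at most $D$ atoms of $\Gamma$. A vertex in the atom $(u,B)$ has $|B|$ possible children, one for each wire of $B$, and each child contributes a factor $1/(4|B|)$. The wire determines the atom of the child. By Lemma 1, the trees at $v$ have total weight at most $2D$.

A forest with trace $\Gamma$ has at most one tree at each $v\in C(\Gamma)$ and no others, so $\sum_F4^{-m}P_F\le(1+2D)^k$. By (6) and (9),
$$|f_\Gamma|\le2^{-k}p_\Gamma\le p_\Gamma/(2k).$$
Lemma 2 therefore produces the target law, with each $Y^0_v$ drawn from $\pi_v$ using a seed at $v$.

*Stability.* Compare two runs whose arguments differ only at node $j$. The pair $(\pi_v,Y_v^0)$ can differ only if $d(v,j)\le LR+\rho$. Call a polymer *near* if it has an atom in $\mathcal N^H(j)$.

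Suppose $\Gamma$ is not near. Its activity is the same in both runs, since it is determined by seeds within distance $\rho$ of its atoms. Every $v\in C(\Gamma)$ has $d(v,j)>LR+\rho$, and $f_\Gamma$ is unchanged by the locality in Lemma 5. So $\Gamma$ makes the same overwrite, if any, in both runs.

A node carries at most $D$ drawn atoms, so each run has at most $D|\mathcal N^H(j)|$ active near polymers. Each overwrites one label. Hence at most $(2D+1)|\mathcal N^H(j)|\le(2D+1)\Delta^{H+1}\triangleq\beta_0$ outputs differ. ■

**Proof [Theorem 1]** Greedily partition $V$ into $N\le\Delta^{H+1}$ classes, each with pairwise distances greater than $H$. Sample the classes in turn by Lemma 6, using fresh seeds and taking $V_0$ to be the union of the earlier classes. The output has law $\mathbb P_{\mathbf x}$. If the data of two runs differ at $a$ nodes before a stage, they differ at no more than $(1+\beta_0)a$ nodes after it. So $\beta=(1+\beta_0)^N$ suffices. ■

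**Proof [Corollary 1]** Ding, Song and Sun [9, Theorem 1.1] prove that
$$\mathbb E_{\mathbf x+\mathbf h}Y_v-\mathbb E_{\mathbf x-\mathbf h}Y_v\le\mathbb E_{\mathbf h}Y_v-\mathbb E_{-\mathbf h}Y_v$$
for all fields $\mathbf x\in[-\infty,\infty]^n$ and $\mathbf h\in[0,\infty]^n$ that are not both infinite at any node. The left side is nonnegative by the FKG inequality. Encode a pinning by infinite entries of $\mathbf x$, and let $\mathbf h$ be $\infty$ at $u$ and zero elsewhere. This gives $\theta_{uv}\le\mathbb E_{\mathbf 0}[Y_uY_v]$, so Theorem 1 applies with $b=e^{-4J\Delta}$ and any $\Lambda\ge\chi$.

Conversely, if $\mathbf x$ is the indicator of $u$, then $\mathbb E_{\mathbf x}Y_v=\tanh(1)\,\mathbb E_{\mathbf 0}[Y_uY_v]$. Passing from $\mathbf 0$ to $\mathbf x$ changes the sum of a sampler's labels by at most $2\beta$. Hence $\beta\ge\tanh(1)\chi/2$.

On $\mathbb Z^d$, the infinite-volume susceptibility with free boundary conditions is finite for $J<J_c$ [1] and infinite for $J\ge J_c$ [20]. By Griffiths' inequalities, correlations increase with the box. So $\chi$ is bounded in the first case, and $n^{-1}\mathrm{Var}_{\mathbf 0}(\sum_vY_v)\to\infty$ in the second. For any sampler of $\mathbb P_{\mathbf 0}$, the Efron–Stein inequality gives
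$$\mathrm{Var}_{\mathbf 0}\Big(\sum_vY_v\Big)\le n\beta^2.\tag{10}$$
Thus $\beta\to\infty$ when $J\ge J_c$. ■

**Proof [Theorem 2]** Let $\pi=\bigotimes_v\pi_v(\cdot\mid x_v)$. For $F\subseteq E$, put
$$\Psi_F=\frac{\prod_{e\in F}(1+\phi_e)}{\mathbb E_\pi\prod_{e\in F}(1+\phi_e)},\qquad f_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\Psi_{F'}.$$
Then $f_F$ factorizes over the components of $F$, and has mean zero if $F\ne\emptyset$. Take the polymers to be the nonempty connected edge sets, with $C(\Gamma)$ their node sets. Two are compatible if they share no node. The target density $\Psi_E=\sum_Ff_F$ is then (2).

Fix a polymer $\Gamma$ with $m$ edges. Replace $\phi_e$ by $z_e\phi_e$, for complex $|z_e|\le\varrho\triangleq1000\Delta^2$. For $I\subseteq C(\Gamma)$, let $Z(I)=\mathbb E_\pi\prod_{e\in\Gamma,\,e\subseteq I}(1+z_e\phi_e)$. We use the standard cluster expansion induction [18]. Expanding by the component of $v\in I$ gives
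$$|Z(I)-Z(I\setminus v)|\le\sum_\gamma(10\Delta)^{-|\gamma|}\,|Z(I\setminus C(\gamma))|,$$
where $\gamma\subseteq\Gamma$ ranges over the polymers inside $I$ that contain $v$. Each $\gamma$ is the image of a tree of walks in $G$ with $|\gamma|$ edges, so Lemma 1 gives $\sum_\gamma(5\Delta)^{-|\gamma|}\le e^{2/5}-1<1/2$. Since $|C(\gamma)|-1\le|\gamma|$, induction yields $|Z(I)|\ge|Z(I\setminus v)|/2$.

As $|C(\Gamma)|\le2m$, it follows that $\Psi_\Gamma$ is analytic in $\mathbf z$ and bounded by $8^m$ on the polydisc. Now $f_\Gamma$ is the sum of its Taylor coefficients in which every exponent is positive. Cauchy's estimate gives $|f_\Gamma|\le(8/(\varrho-1))^m$.

Let each node mark each incident edge independently with probability $1/(\Delta+1)$. Call $\Gamma$ active if each of its nodes marks exactly its incident edges in $\Gamma$. Two active polymers that share a node coincide, by connectivity. So this is an activation, with $p_\Gamma\ge(e(\Delta+1))^{-2m}$. Hence $|f_\Gamma|/p_\Gamma\le4^{-m}\le1/(2|C(\Gamma)|)$, and Lemma 2 applies.

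A change at node $j$ affects only $Y_j^0$ and the polymers containing $j$. At most one of these is active before the change, and at most one after. So at most three labels change. ■

## 4 Discussion

Theorem 1 applies to both the data and the predictor in [13]. If the data $\mathbf Z$ form a weakly dependent Markov random field, we may write $\mathbf Z=g(\mathbf U)$. A class $\mathcal F$ with uniform collective stability $\beta'$ then becomes a class $\mathcal F\circ g$ of functions of $n$ i.i.d. variables, with stability $\beta\beta'$. The joint law of its outputs is unchanged, and so are its risks and its Rademacher complexity. Any inequality for collectively stable functions of independent variables therefore transfers to such fields at the cost of a constant in the stability.

If instead the CRF is the model, every map $\mathbf x\mapsto g(\mathbf x,\mathbf u)$ is a hard-label predictor with uniform collective stability $\beta$. Prediction by exact posterior sampling is thus a mixture of uniformly stable hypotheses, with no exceptional inputs or seeds. In particular, all the laws $\mathbb P_{\mathbf x}$ can be coupled at once so that changing $k$ inputs always changes at most $\beta k$ labels.

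A bound on the coupling matrix in a single order cannot replace Definition 2. Consider a binary Markov chain $Y_1,\dots,Y_n$ started from $Y_0=x_1$. It moves to 1 with probability $1/2$ from state 1, and with probability $\delta\in(0,2^{-n}/n)$ from state 0. In left-to-right order, $\|\mathbf\Theta\|_\infty\le2$. The all-ones labeling has probability $2^{-n}$ when $x_1=1$, while the all-zeros labeling has probability greater than $1-2^{-n}$ when $x_1=0$. Some seed vector must produce both, so every sampler has $\beta\ge n$.

Several questions remain. The constant in Theorem 1 is very large, and we make no claim about running time. The constant 3 in Theorem 2 is within one of optimal, since (10) excludes $\beta=1$ for any ferromagnet with an edge. Our proof does not cover hard constraints. Finally, Definition 2 takes the supremum over pinnings inside the row sum, as the coupling matrix does. We do not know whether coupling independence [8], which takes it outside, is enough for a uniformly stable sampler.
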